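# Tight Lower Bounds for Monotone Hybrid Algorithms for Complete Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Complete Set Partitioning* problem asks for a partition of $n$ agents into coalitions of maximum total value, given the value of every coalition. Michalak et al. showed that their dynamic program ODP, which evaluates $\frac12(3^{n-1}-1)$ splits, is the best that can be obtained by deleting splits from the classical recurrence. They then made it faster in practice by combining it with branch-and-bound. We determine how much such combinations can gain in the worst case.

We study *monotone hybrids*. These algorithms build bounds from maxima and arbitrary non-decreasing binary operations, and they discard solutions by bound and dominance tests, with strict dominance required for a single coalition. They may choose what to compute with full knowledge of the input. If the operations and constants come from a countable set, then on almost every real additive game a monotone hybrid needs at least $\frac12(3^{n-1}-1)$ binary operations. This is exactly the number of additions in ODP.

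Two further bounds concern small integer values. A fixed monotone circuit needs $3^{n-O(\sqrt n)}$ gates to achieve any ratio above $2/3$ on games with values in $\{0,1\}$. An adaptive monotone hybrid that draws on $2^{o(n^2)}$ possible gates must evaluate $3^{n-o(n)}$ of them, on some game with values in $\{0,2,3\}$, before it can bound the optimum within a factor below $4/3$. No complexity assumptions are used.

## 1. Introduction

In the *Complete Set Partitioning* problem, each subset of a finite set has a value, and we seek a partition whose parts have the largest total value. In multi-agent systems it is known as *coalition structure generation*, and it also arises when an auctioneer has a bid for every bundle of goods. Three exact algorithms are relevant to us:

- **ODP**, due to Michalak et al. [12], is the dynamic program of Yeh [21] with its unnecessary splits removed. It performs $\frac12(3^{n-1}-1)$ additions on every input.
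- **ODP-IP** [12] couples a version of ODP with the branch-and-bound algorithm IP [14]. It is often much faster in experiments, but its worst-case guarantee remains $O(3^n)$.
- **Inclusion–exclusion** [2] takes $2^n n^{O(1)}$ time when the values are small integers. Unlike the other two algorithms, it relies on cancellation.

Michalak et al. prove that no smaller set of splits suffices for their recurrence [12, Theorem 14]. That theorem does not address other recurrences, other operations, or algorithms that adapt to the values they see. In particular, it does not address ODP-IP. We therefore ask: *can better bounding functions and better search make a hybrid faster than ODP in the worst case?*

We show that they cannot, as long as bounds are computed monotonically and used in the usual pruning tests. Our contributions are as follows.

- **A model of hybrids.** An algorithm has a *repertoire* of quantities, built from coalition values by maxima and non-decreasing binary operations. The operations need not be linear or continuous. The algorithm pays only for the quantities it evaluates, and it must account for every solution by a bound or dominance test (Section 3).
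- **An exact lower bound.** For every countable repertoire, almost every additive game requires $\frac12(3^{n-1}-1)$ binary operations (Theorem 9). In this model, not even one of ODP's additions can be saved. If ties may also be used to discard single coalitions, the worst-case bound changes only by a factor $1-o(1)$ (Proposition 11).
- **Lower bounds for small integers.** Theorem 9 uses exact ties between real numbers. A second argument gives a constant gap with at most three distinct values. Fixed monotone circuits need $3^{n-O(\sqrt n)}$ binary gates for any ratio above $2/3$ on $0/1$ games (Corollary 15). Hybrids whose repertoire has at most $2^L$ gates, where $L\ge n$, need $3^{n-O(\sqrt L)}$ gates to establish a bound below $4/3$ on some game with values in $\{0,2,3\}$ (Theorem 16).

In particular, deciding whether a given family of coalitions contains a partition has monotone Boolean complexity $3^{n-o(n)}$, whereas $2^n n^{O(1)}$ gates suffice with negations. Thus no monotone circuit can match inclusion–exclusion, even on $0/1$ inputs.

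Section 2 fixes notation and Section 3 defines the model. Section 4 proves the exact bound, and Section 5 treats small integers. Section 6 discusses related work and Section 7 concludes. The appendices contain a summary of notation and two supplementary constructions.

## 2. Preliminaries

Let $A=\{a_1,\dots,a_n\}$ be the set of agents, with $n\ge3$. A *coalition* is a non-empty subset of $A$. A *game* $v$ assigns a value $v(C)\ge0$ to each coalition. Restricting attention to non-negative games only strengthens a lower bound.

A *coalition structure* is a partition of $A$, and $\Pi^A_j$ is the set of structures with $j$ coalitions. For a family $\pi$ of disjoint coalitions, we write $\bigcup\pi$ for its union and $V_v(\pi)=\sum_{C\in\pi}v(C)$ for its value. Let $f_v(C)$ be the largest value of a partition of $C$, so that the optimum is $f_v(A)$. Counting partitions into two and three parts gives

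$$|\Pi_2^A|+|\Pi_3^A|=(2^{n-1}-1)+\tfrac12(3^{n-1}-2^n+1)=\tfrac12(3^{n-1}-1). \tag{1}$$

For $y\in\mathbb R^A$, let $y(C)=\sum_{a\in C}y_a$. The all-ones vector is $\mathbf 1$, and $e_a$ is the unit vector of agent $a$. For a family $X$ of coalitions, $\chi_X$ is the game with value $1$ on $X$ and $0$ elsewhere.

## 3. Monotone Hybrids

We first define the model, and then explain why ODP and ODP-IP belong to it.

### *3.1. The Model*

**Definition 1.** *A* monotone circuit *is an acyclic network with four kinds of gates:*

- *an* input gate *holds a coalition value $v(C)$;*
- *a* constant gate *holds a real number;*
- *a* max gate *takes the maximum of finitely many other gates;*
- *a* binary gate *applies to two other gates (possibly equal) a function $\varphi:\mathbb R^2\to\mathbb R$ that is non-decreasing in each argument.*

*Circuits are finite unless stated otherwise. A* repertoire *is a finite or countable monotone circuit in which each gate depends on finitely many gates.*

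We write $g(v)$ for the value of gate $g$ on game $v$. A set of gates is *closed* if it contains the arguments of each of its members. Given any countable set of operations and constants, all expressions that can be formed from them make up one countable repertoire. Countability therefore places no limit on how an algorithm combines its operations.

**Definition 2.** *A gate $g$* bounds *a family $\pi$ of disjoint coalitions if $g(x)\ge V_x(\pi)$ for every game $x$. It* settles *a coalition structure $P$ on the game $v$ if it bounds some non-empty $\pi\subseteq P$ and*

$$g(v)\le f_v\Big(\bigcup\pi\Big), \tag{2}$$

*with strict inequality when $|\pi|=1$.*

For $\pi=P$, condition (2) includes the branch-and-bound test, since no incumbent is worth more than $f_v(A)$. It also holds for a gate that simply computes the value of $P$, provided $|P|\ge2$. For $\pi\ne P$, it includes dominance tests, which discard $\pi$ in favour of another partition of the same agents. Strictness for $|\pi|=1$ prevents a coalition from being discarded by comparison with itself.

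**Definition 3.** *A* certificate *for $v$ is a finite closed set $E$ of gates such that every structure with at least two coalitions is settled by a gate of $E$. In a* $\beta$-certificate*, where $\beta\ge1$, a structure may instead be bounded by a gate $g\in E$ with $g(v)\le\beta f_v(A)$. A* monotone hybrid *is an algorithm that has a repertoire for each $n$ and that, on every game, evaluates a certificate before it stops.*

We prove lower bounds on the size of every certificate. They hold however the gates are chosen, even by a randomised algorithm that knows an optimal solution in advance. The model excludes bounds computed by subtracting one input-dependent quantity from another, and it excludes other rules for discarding solutions.

### *3.2. The Link with ODP and ODP-IP*

**Theorem 4** (Michalak et al. [12, Theorems 6 and 8, Corollary 13])**.** *There is a set $M^*$ of $\frac12(3^{n-1}-1)$ unordered pairs of disjoint coalitions such that the recurrence*

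$$f_{M^*}(C)=\max\Big(\{v(C)\}\cup\{f_{M^*}(C')+f_{M^*}(C''):\{C',C''\}\in M^*,\ C'\cup C''=C\}\Big)$$

*gives $f_{M^*}(A)=f_v(A)$ for every game $v$.*

This recurrence is ODP. It is a monotone circuit with $|M^*|$ binary gates. Its output bounds every structure and equals the optimum, so its gates form a certificate for every game.

ODP-IP also uses the numbers $Max_s=\max_{|C|=s}v(C)$. It abandons a branch when a sum such as

$$v(C_1)+\dots+v(C_d)+Max_{s_1}+\dots+Max_{s_e}$$

falls below the incumbent, or when some of $C_1,\dots,C_d$ can be repartitioned with a strict gain. When it searches several subspaces at once, it uses maxima of similar sums, in which table entries may replace coalition values. Each of these tests is an instance of (2), with a gate built from additions and maxima. Hence ODP-IP is a monotone hybrid.

## 4. The Exact Cost of Certifying Optimality

In this section we assign a separate binary gate to every structure in $\mathcal P=\Pi_2^A\cup\Pi_3^A$. Section 4.1 selects the game, Section 4.2 describes the assignment, and Section 4.3 derives the bound. Fix a countable repertoire $\Gamma$.

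### *4.1. Generic Additive Games*

For $y\in(0,\infty)^A$, let $v_y$ be the *additive game* $v_y(C)=y(C)$. For $P\in\mathcal P$, let $v_y^P$ agree with $v_y$ on the members of $P$ and be zero elsewhere. We abbreviate

$$g[y]=g(v_y),\qquad g_P[y]=g(v_y^P).$$

Both functions are non-decreasing in $y$, and $g_P[y]\le g[y]$. Moreover, $g_P[y]$ depends only on the numbers $y(C)$ with $C\in P$. For gates $h$ and $g$, define

$$Z(h,g,P)=\{y:\ h_P[y+\delta\mathbf 1]>g[y]\ \text{ for all }\delta>0\}.$$

**Lemma 5.** *Almost every $w\in(0,\infty)^A$ has the following property. Whenever $w\in Z(h,g,P)$, $u\in\mathbb R^A$ and $\varepsilon>0$, all sufficiently small $t>0$ satisfy*

$$g[w+tu]<h_P[w+t(u+\varepsilon\mathbf 1)]. \tag{3}$$

*Proof.* We first recall why a non-decreasing function $G$ on $(0,\infty)^A$ is Lebesgue measurable. It lies between the functions $\sup_{\delta>0}G(y-\delta\mathbf 1)$ and $\inf_{\delta>0}G(y+\delta\mathbf 1)$, which are semicontinuous and hence Borel. On each line parallel to $\mathbf 1$ these two functions differ at countably many points. By Fubini's theorem they agree almost everywhere.

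In the definition of $Z(h,g,P)$ it suffices to take $\delta=1/j$ for $j\in\mathbb N$, so this set is measurable. There are countably many such sets. By the Lebesgue density theorem, almost every $w$ is a density point of each of them that contains it.

Let $w\in Z(h,g,P)$ be such a point. The open box with corners $w+tu$ and $w+t(u+\varepsilon\mathbf 1)$ has volume $(\varepsilon t)^n$ and lies within distance $O(t)$ of $w$. For all small $t$, it therefore contains a point $z\in Z(h,g,P)$. For small $\delta>0$,

$$g[w+tu]\le g[z]<h_P[z+\delta\mathbf 1]\le h_P[w+t(u+\varepsilon\mathbf 1)]. \qquad\square$$

For the rest of the section, fix a vector $w$ with this property.

### *4.2. Assigning Coalition Structures to Gates*

**Definition 6.** *Let $P\in\mathcal P$, and let $C$ be a coalition.*

- *A gate $g$ is* $P$-sensitive *if $w\in Z(g,g,P)$.*
- *A gate $g$* follows *$C$ if, for every $u$ with $u(C)<0$, we have $g[w+tu]\le g[w]$ for all sufficiently small $t>0$.*
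- *A binary gate with arguments $h^1,h^2$* creates *$P$ if both arguments are $P$-sensitive and there are distinct $C_1,C_2\in P$ such that $h^i$ follows $C_i$ for $i=1,2$.*

For example, the gate $v(C_1)+v(C_2)$ creates the structure $\{C_1,C_2,C_3\}$. The next lemma shows that no choice of operation or arguments makes a gate more productive than this one.

**Lemma 7.** *A binary gate creates at most one member of $\mathcal P$.*

*Proof.* We claim that if $h$ is $Q$-sensitive and follows $C$, then $C$ is a union of members of $Q$. Otherwise, some member of $Q$ contains agents $a\in C$ and $b\notin C$. Put $u=\mathbf 1+(n+1)(e_b-e_a)$. Then $u(C)<0$, while $u(D)=|D|$ for all $D\in Q$. For small $t>0$, it follows that

$$h[w+tu]\ge h_Q[w+tu]=h_Q[w+t\mathbf 1]>h[w].$$

This contradicts the assumption that $h$ follows $C$.

Now suppose that a gate creates both $P$ and $Q$. By the claim, two members of $P$ are unions of members of $Q$. The third member of $P$, if there is one, is the complement of their union, so it is also such a union. Thus $Q$ refines $P$. By symmetry $P$ refines $Q$, and so $P=Q$. □

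**Lemma 8.** *Let $E$ be a finite closed set of gates, none of which creates $P$. Then every $P$-sensitive gate in $E$ follows a member of $P$.*

*Proof.* We use induction along the circuit. Let $g\in E$ be $P$-sensitive.

- **Case 1: $g$ is an input or a constant.** A constant is not $P$-sensitive, and neither is the input of a coalition outside $P$. The input of a coalition $C\in P$ follows $C$.

- **Case 2: $g$ is a max gate.** For each $\delta>0$, some argument $h$ satisfies $h_P[w+\delta\mathbf 1]>g[w]$. There are finitely many arguments and each is monotone, so one of them works for all $\delta$. For this argument, $w\in Z(h,g,P)$. Since $g[w]\ge h[w]$, the gate $h$ is $P$-sensitive. By induction it follows some $C\in P$.

  Given $u$ with $u(C)<0$, choose $\varepsilon>0$ such that $u'=u+\varepsilon\mathbf 1$ also has $u'(C)<0$. For small $t$, inequality (3) gives
  $$g[w+tu]<h_P[w+tu']\le h[w+tu']\le h[w]\le g[w].$$
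  Hence $g$ follows $C$.

- **Case 3: $g=\varphi(h^1,h^2)$.** By induction, each $P$-sensitive argument follows a member of $P$. Since $g$ does not create $P$, some $C\in P$ is followed by all the $P$-sensitive arguments. Given $u$ with $u(C)<0$, choose $u'$ as in Case 2. We claim that, for small $t$,
  $$h^i_P[w+tu']\le h^i[w]\qquad(i=1,2).$$
  If $h^i$ is $P$-sensitive, this holds because $h^i$ follows $C$ and $h^i_P\le h^i$. If it is not, then $h^i_P[w+\delta\mathbf 1]\le h^i[w]$ for some $\delta>0$, and $tu'\le\delta\mathbf 1$ for small $t$.

  Applying $\varphi$ gives $g_P[w+tu']\le g[w]$. Inequality (3) with $h=g$ now yields $g[w+tu]<g[w]$. Hence $g$ follows $C$. □

### *4.3. The Lower Bound*

**Theorem 9.** *Let $\Gamma$ be a countable repertoire. For almost every $w\in(0,\infty)^A$, every certificate for $v_w$ contains at least $\frac12(3^{n-1}-1)$ binary gates.*

*Proof.* Take $w$ as in Lemma 5, let $E$ be a certificate, and let $P\in\mathcal P$. Some $g\in E$ settles $P$ by bounding a family $\pi\subseteq P$. Put $S=\bigcup\pi$. Every partition of $S$ has value $w(S)$ in $v_w$. Thus $g[w]\ge w(S)=f_{v_w}(S)$, and (2) must hold with equality. Consequently $|\pi|\ge2$ and $g[w]=w(S)$.

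Since $g$ bounds $\pi$, we have $g[y]\ge g_P[y]\ge y(S)$ for all $y$. In particular, $g$ is $P$-sensitive.

On the other hand, $g$ follows no $C\in P$. Indeed, choose $a\in C$ and $b\in S\setminus C$, which is possible because $|\pi|\ge2$. For $u=2e_b-e_a$ we have $u(C)=-1$ and $u(S)\ge1$. Hence $g[w+tu]\ge w(S)+t>g[w]$ for all small $t>0$.

By Lemma 8, some gate of $E$ creates $P$. By Lemma 7, different members of $\mathcal P$ require different gates. Equation (1) completes the proof. □

Combining Theorems 4 and 9 gives the exact complexity.

**Corollary 10.** *The least worst-case number of binary gates evaluated by a monotone hybrid is exactly $\frac12(3^{n-1}-1)$. This is also the least number of binary gates in a monotone circuit that computes $f_v(A)$ on all games. ODP attains both minima.*

One might also let a gate $g$ that bounds $\{C\}$ discard $C$ when $g(v)$ merely equals the value of a *different* partition of $C$. Additive games then become easy, but the leading term of the bound is unchanged.

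**Proposition 11.** *With this additional rule, every countable repertoire still has a game on which each certificate contains at least $(1-o(1))\frac12 3^{n-1}$ binary gates.*

*Proof.* Redefine $v_y(C)$ to be $y(C)$ when $n/4<|C|<n/2$, and zero otherwise. Let $\mathcal P$ consist of the members of $\Pi_3^A$ whose coalitions all have sizes in this range. By the law of large numbers, these form a $1-o(1)$ fraction of $\Pi_3^A$.

The proofs of Lemmas 5, 7 and 8 are unchanged. For $\pi\subseteq P\in\mathcal P$ and $S=\bigcup\pi$, we still have $f_{v_w}(S)=w(S)$. A partition of $C\in P$ into two or more parts has at most one part of size above $n/4$, so its value is strictly less than $w(C)$. The new rule therefore never discards $P$, and the proof of Theorem 9 applies. □

## 5. Games with Small Integer Values

The preceding argument uses arbitrarily small perturbations, so it says nothing about bounded integers or approximate guarantees. We now address both. Section 5.1 constructs a family of coalitions that contains no partition, yet meets each of many prescribed lists. Section 5.2 extracts such lists from a circuit. Sections 5.3 and 5.4 apply these tools to fixed circuits and to hybrids.

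### *5.1. A Hard Family of Coalitions*

Let $k=\lfloor n/3\rfloor$. Call a coalition *balanced* if it contains exactly $k$ of $a_1,\dots,a_{3k}$, and either all or none of $a_{3k},\dots,a_n$. Let $\mathcal U$ be the set of balanced coalitions. No member of $\mathcal U$ properly contains another, and any three pairwise disjoint members partition $A$. The set $\mathcal T$ of these partitions has size

$$|\mathcal T|=\frac{(3k)!}{6\,(k!)^3}=\Theta(3^n/n).$$

A coalition belongs to at most $4^k$ members of $\mathcal T$. Two distinct coalitions belong together to at most one.

**Lemma 12.** *Let $L\ge1$, $r=\lceil\sqrt{L+1}\,\rceil$ and $K=2^{7r+9}$. Given at most $2^L$ subsets of $\mathcal U$, each of size $K$, there are disjoint families $X,Y\subseteq\mathcal U$ such that:*

1. *$X$ meets each of the given subsets;*
2. *every $P\in\mathcal T$ with $P\subseteq X\cup Y$ satisfies $P\subseteq Y$;*
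3. *at least $2^{-6r-1}|\mathcal T|$ members of $\mathcal T$ are contained in $Y$.*

*Proof.* Choose $T_1,\dots,T_{3r}$ independently and uniformly among the subsets of $A$ of odd size. A coalition $C$ *fails* test $j$ if $|C\cap T_j|$ is odd, and *passes* it otherwise. Let $X$ consist of the balanced coalitions that fail fewer than $r$ tests. Let $Y$ consist of those that fail exactly $r$.

In any partition of $A$, each test is failed by at least one part. The three members of $P\in\mathcal T$ therefore have at least $3r$ failures in total. This proves property 2 for every outcome.

Let $C,C'\in\mathcal U$ be distinct. None of $C$, $C'$ and their symmetric difference equals $\emptyset$ or $A$. The indicator vectors of $C$, $C'$ and $A$ are thus linearly independent over $\mathbb F_2$. It follows that the outcomes of one test on the members of $\mathcal U$ are uniform and pairwise independent.

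Fix a given subset $F_0$, and reveal the tests in order. If at least a quarter of $F_{j-1}$ passes test $j$, let $F_j$ consist of the members that pass. Otherwise call step $j$ *bad*, and put $F_j=F_{j-1}$. In either case $|F_j|\ge K4^{-j}$.

Conditionally on the earlier tests, the number of members that pass has mean $|F_{j-1}|/2$ and variance $|F_{j-1}|/4$. By Chebyshev's inequality, step $j$ is bad with conditional probability at most

$$\frac4{|F_{j-1}|}\le\frac{4^{3r}}K=2^{-r-9}.$$

Members of the non-empty set $F_{3r}$ can fail tests only at bad steps. Hence $X$ can miss $F_0$ only if at least $r$ steps are bad, which has probability at most

$$\binom{3r}{r}2^{-r(r+9)}\le2^{-r^2-6r}.$$

By the union bound, property 1 fails with probability at most $2^{-6r-1}$.

Finally, fix $P\in\mathcal T$. In each test, any prescribed member of $P$ is the only one to fail with probability $1/4$. Thus $P\subseteq Y$ with probability at least $4^{-3r}$. Let $N$ count the members of $\mathcal T$ contained in $Y$ when property 1 holds, and let $N=0$ otherwise. Then

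$$\mathbb E[N]\ge(2^{-6r}-2^{-6r-1})|\mathcal T|=2^{-6r-1}|\mathcal T|,$$

so some outcome satisfies all three properties. □

### *5.2. Summarising a Gate by a Short List*

Fix $\tau>0$. In this subsection, games take values in $[0,\tau]$ and vanish outside $\mathcal U$. A *summary* with *list* $F\subseteq\mathcal U$ is a function

$$s(x)=\max\big(\{c\}\cup\{\psi_C(x(C)):C\in F\}\big),$$

where $c$ is a constant and each $\psi_C$ is non-decreasing.

**Lemma 13.** *Given a monotone circuit and an integer $K\ge2$, one can assign to each gate $g$ a summary $s_g$ with list $F_g$, and a set $W_g\supseteq F_g$, where $|F_g|\le K$ and $|W_g|\le2K$. Inputs and constants have lists of size at most one. For every closed set $E$, every $g\in E$ and every game $x$:*

1. *if $x$ is non-zero on at most one member of $W_h$ for each binary gate $h\in E$, then $g(x)\le s_g(x)$;*
2. *if $x$ takes the value $\tau$ somewhere on $F_h$ for each $h\in E$ with $|F_h|=K$, then $g(x)\ge s_g(x)$.*

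*Proof.* Inputs and constants are already summaries. We treat the other gates in topological order. For each we define a function $p$, a preliminary summary $s'$, and finally $s_g$.

For a max gate, let $p$ be the maximum of the summaries of its arguments. This is a summary whose list is the union of their lists. Put $s'=p$.

For a binary gate $g=\varphi(h^1,h^2)$, let $p=\varphi(s_{h^1},s_{h^2})$ and $W_g=F_{h^1}\cup F_{h^2}$. Put

$$s'(x)=\max\Big(\{p(0)\}\cup\{p\big(x(C)\chi_{\{C\}}\big):C\in W_g\}\Big).$$

The function $p$ is monotone and depends only on the coordinates in $W_g$. Hence $s'\le p$, with equality whenever $x$ is non-zero on at most one member of $W_g$.

If the list of $s'$ has at most $K$ members, put $s_g=s'$. Otherwise, let $F_g$ consist of $K$ members with the largest numbers $\psi_C(\tau)$, and let $\theta$ be the smallest of these $K$ numbers. Obtain $s_g$ by deleting the other terms and replacing the constant $c$ by $\max(c,\theta)$.

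Every deleted term is at most $\theta$, so $s_g\ge s'$. If $x(C)=\tau$ for some $C\in F_g$, then $s'(x)\ge\theta$, and so $s_g(x)=s'(x)$. For gates that are not binary, put $W_g=F_g$.

Both assertions now follow by induction. Under the first hypothesis, $g(x)\le p(x)=s'(x)\le s_g(x)$. Under the second, $g(x)\ge p(x)\ge s'(x)=s_g(x)$. □

The lists do not depend on the game. We can therefore choose the game after seeing all of them.

### *5.3. Fixed Circuits*

**Theorem 14.** *Suppose that the output $g$ of a monotone circuit satisfies $g(\chi_P)>g(\chi_X)$ for every $P\in\mathcal T$ and every $X\subseteq\mathcal U$ without three pairwise disjoint members. Then the circuit has at least $3^{n-O(\sqrt n)}$ binary gates.*

*Proof.* Let $t$ be the number of binary gates. We may assume $t\le3^n$. Flatten nested maxima and delete unused gates. Each remaining max gate is then the output or an argument of a binary gate, so there are at most $2t+1$ max gates.

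Set $L=2n+2$, and take $K=2^{O(\sqrt n)}$ as in Lemma 12. Apply Lemma 13 with $\tau=1$. At most $3t+1\le2^L$ lists have size $K$. Lemma 12 gives a family $X$ that meets all of them. By property 2, $X$ has no three pairwise disjoint members.

Suppose that some $P\in\mathcal T$ is disjoint from $F_g$ and has at most one member in $W_h$ for every binary gate $h$. Then

$$g(\chi_P)\le s_g(\chi_P)=s_g(0)\le s_g(\chi_X)\le g(\chi_X),$$

a contradiction. At most $K4^k$ members of $\mathcal T$ meet $F_g$. For each $h$, at most $\binom{2K}2\le2K^2$ members of $\mathcal T$ have two coalitions in $W_h$. Therefore

$$t\ge\frac{|\mathcal T|-K4^k}{2K^2}=3^{n-O(\sqrt n)}. \qquad\square$$

**Corollary 15.** *Each of the following numbers is at least $3^{n-O(\sqrt n)}$:*

1. *the number of AND gates in a monotone Boolean circuit that decides whether a given family of coalitions contains a partition of $A$;*
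2. *the number of binary gates in a monotone circuit with $\alpha f_v(A)\le g(v)\le f_v(A)$ on all $0/1$ games, for any $\alpha>2/3$, even if this is required only for games that are non-decreasing under inclusion;*
3. *the number of binary gates in a circuit of monotone binary gates and arbitrary minima that approximates the* minimum *cost of a partition, for $0/1$ costs, within any finite factor.*

*Proof.* The first assertion is immediate, since OR is a maximum and AND is a binary minimum.

For the second, precede the circuit by max gates that replace $v(C)$ with $\max_{\emptyset\ne D\subseteq C}v(D)$. The resulting games are non-decreasing under inclusion. The optimum is $3$ when we start from $\chi_P$, and at most $2$ when we start from $\chi_X$. Since $3\alpha>2$, Theorem 14 applies.

For the third, replace each gate $h$ by $h^*(x)=1-h(1-x)$. This preserves inputs and monotonicity, and it turns minima into maxima. The minimum cost is zero for $1-\chi_P$ and positive for $1-\chi_X$. Hence $g^*(\chi_P)=1>g^*(\chi_X)$. □

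The threshold $2/3$ is sharp. Service and Adams [18] attain this ratio in time exponentially below $3^n$, and Appendix B recalls how a monotone circuit can do so.

### *5.4. Adaptive Hybrids*

An adaptive algorithm may evaluate different gates on different games. The failure probability in Lemma 12 is small enough to handle its whole repertoire at once.

**Theorem 16.** *Let $\Gamma$ be a repertoire with at most $2^L$ gates, where $L\ge n$, and let $r=\lceil\sqrt{L+1}\,\rceil$. There is a game $v$ with values in $\{0,2,3\}$ such that every $\beta$-certificate for $v$ with $\beta<4/3$ has at least*

$$2^{-20r-20}\,|\mathcal T|=3^{n-O(\sqrt L)}$$

*gates. Here all gates are counted, and a max gate counts once regardless of its number of arguments.*

*Proof.* Take $K=2^{7r+9}$, and apply Lemma 13 to all of $\Gamma$ with $\tau=3$. Apply Lemma 12 to the lists of size $K$, and put

$$v=3\chi_X+2\chi_Y.$$

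Let $P\in\mathcal T$ be contained in $Y$. We first show that

$$f_v\Big(\bigcup\pi\Big)=2|\pi|\qquad\text{for every non-empty }\pi\subseteq P. \tag{4}$$

The partition $\pi$ attains this value, so only the upper bound needs proof.

- If $|\pi|=1$, then no proper subset of its member is balanced.
- If $|\pi|=2$, a partition of $\bigcup\pi$ with at most one positive part is worth at most $3$. If it has two positive parts, they form a member of $\mathcal T$ together with the remaining coalition of $P$. By property 2 of Lemma 12, both lie in $Y$, and the value is $4$.
- If $|\pi|=3$, a structure with at most two positive parts is worth at most $6$. A structure with three positive parts lies in $Y$ and is worth $6$.

Let $E$ be a $\beta$-certificate. We claim that two members of $P$ lie in $W_h$ for some $h\in E$. Suppose not, and let $g\in E$ bound a non-empty $\pi\subseteq P$. Choose $C\in P$ with $P\cap F_g\subseteq\{C\}$. Let $x$ have value $2$ on $C$, value $3$ on the other two members of $P$, and value $0$ elsewhere. Then $x\le v$ on $F_g$, so Lemma 13 gives

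$$3|\pi|-1\le V_x(\pi)\le g(x)\le s_g(x)\le s_g(v)\le g(v).$$

For $|\pi|=1,2,3$, this says that $g(v)$ is at least $2,5,8$, respectively. By (4), the corresponding optima are $2,4,6$. Hence $g$ does not settle $P$. Moreover, if $\pi=P$, then $g(v)\ge8>\beta f_v(A)$. This contradicts the definition of a $\beta$-certificate and proves the claim.

Each set $W_h$ accounts for at most $2K^2$ structures. By property 3 of Lemma 12,

$$|E|\ge\frac{2^{-6r-1}|\mathcal T|}{2K^2}=2^{-20r-20}|\mathcal T|. \qquad\square$$

The bound is $3^{n-o(n)}$ whenever $L=o(n^2)$. For comparison, $L=O(n\log n)$ already allows a separate gate for every node of every search tree of IP. Appendix B gives a repertoire of this size for ODP-IP.

Some restriction on the repertoire is necessary. Given a game with three distinct values, group the coalitions by value and take one max gate for each group. Any structure is bounded by the sum of the gates of its coalitions' groups, and on the given game this sum equals its value. There are only $O(n^3)$ such sums. Finding out which of them are needed is a partitioning problem in itself, but our model does not charge for that.

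## 6. Related Work

The closest earlier result is Theorem 14 of Michalak et al. [12]. It gives the number in Theorem 9 for algorithms that evaluate a fixed subset of the classical splits. The idea of charging one operation to each partition into two or three parts is theirs. We show that this charging can be carried out for arbitrary monotone operations chosen adaptively. Later hybrids, such as those of Changder et al. [3] and Taguelmimt et al. [20], refine the choice of coalition sizes and subspaces. Our bounds apply to such refinements whenever their pruning fits Definition 2.

Sandholm et al. [17] showed that $2^{n-1}$ structures must be inspected before any guarantee can be given. Majumdar [11] states lower bounds of the form $2^{\Omega(n)}$ for certain dynamic programs and integer-programming solvers. Neither result gives a bound that exceeds the input length. On the algorithmic side, besides inclusion–exclusion [2], Stoian [19] recently obtained a base below $3$ for min-sum subset convolution, through a reduction to min-plus matrix products. Our results concern monotone computation and do not limit general algorithms.

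Lower bounds for circuits over $(\max,+)$ and $(\min,+)$ go back to Jerrum and Snir [8]. Jukna and Seiwert [9] treat approximation, and Kluk and Nederlof [10] treat connectivity problems. Exact bounds of this kind typically analyse the sums that a circuit produces formally, an approach that is unavailable for arbitrary monotone gates.

Circuits with arbitrary monotone gates were studied by Pudlák [13] and by Haken and Cook [7]. Lemma 13 is an instance of Razborov's method of approximations [15], developed further by Alon and Boppana [1] and extended to real gates in [13]. Choudhury et al. [4] recently proved monotone lower bounds for Orthogonal Vectors, where the input is a list of vectors rather than a table indexed by subsets. We know of no earlier bound with base $3$ for monotone Boolean or real circuits for set partitioning.

Both of our hard instances have precedents. Erickson [5] uses inputs with many ties and infinitesimal perturbations in lower bounds for restricted linear decision trees. The family $X$ in Lemma 12 is obtained as a random linear preimage of a Hamming ball, in the spirit of Ruzsa's niveau sets [16] and their finite-field form [6].

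## 7. Conclusions and Future Work

ODP performs exactly as many additions as any monotone hybrid needs binary operations in the worst case. For fixed monotone circuits, the base $3$ remains necessary on $0/1$ games at every ratio above $2/3$. For hybrids with $2^{o(n^2)}$ possible gates, it remains necessary on three-valued games for every bound below $4/3$.

Two questions remain open. The first is whether the subexponential loss in Theorem 14 can be removed. The second is whether Theorem 16 extends to repertoires of size $2^{n^c}$ for every constant $c$. The constants in Section 5 are large, so those results are only asymptotic, whereas Theorem 9 is exact for every $n\ge3$.

## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $V_v(\pi)$, $f_v(C)$ | value of $\pi$; value of an optimal partition of $C$ |
| $\Gamma$, $E$ | a repertoire; a closed set of its gates |
| $v_y$, $v_y^P$ | the additive game with weights $y$; its restriction to $P$ |
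| $g[y]$, $g_P[y]$ | the values of $g$ on these two games |
| $\mathcal U$, $\mathcal T$ | balanced coalitions; partitions into three of them |
| $\chi_X$ | the indicator game of the family $X$ |
| $s_g$, $F_g$, $W_g$ | the summary of $g$; its list; the set used for counting pairs |

## Appendix B. Constructions for Section 5

**A circuit with ratio $2/3$.** This construction follows the approach of Service and Adams [18]. Let $\hat f(C)=f_v(C)$ for $|C|\le n/2$, computed by the classical recurrence, and let $\hat f(C)=v(C)$ otherwise. Put $m(S)=\max_{\emptyset\ne C\subseteq S}\hat f(C)$ and $m(\emptyset)=0$. The output is

$$\max_{S\subseteq A}\big(m(S)+m(A\setminus S)\big).$$

This uses at most $2^{3n/2}+2^n=O(2.83^n)$ additions. Since values are non-negative, the output is at most $f_v(A)$.

Order the coalitions of an optimal structure, and let $C$ be the first at which their total size exceeds $n/2$. Form three groups: the coalitions before $C$, the coalition $C$ itself, and those after it. The first and last groups have at most $n/2$ agents each. Thus $m$, applied to any set containing the agents of a group, is at least that group's value. The best two groups are worth at least $\frac23f_v(A)$, and so is the output.

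**A small repertoire for ODP-IP.** Take the inputs, the gates $Max_s$, and the circuit for the table $f_{M^{**}}$ used by the size-based version of ODP [12, Section 5.2]. Add a gate for each sum

$$z_1+\dots+z_d+Max_{s_1}+\dots+Max_{s_e},$$

where $C_1,\dots,C_d$ are disjoint, $z_j$ is either $v(C_j)$ or $f_{M^{**}}(C_j)$, and $\sum_j|C_j|+\sum_is_i\le n$. Each sum is obtained from a shorter one by one addition. There are $n^{O(n)}$ gates in total.

Every quantity that ODP-IP uses to account for structures is one of these sums, with two exceptions. First, when several subspaces are searched together, the bound is a maximum of such sums. We evaluate these separately, at a cost factor of $2^{O(\sqrt n)}$, which bounds the number of integer partitions of $n$. Second, IP may raise entries of the shared table. We replace such an entry by $f_{M^{**}}(C)$ if its size has been processed, and by $v(C)$ otherwise. This cannot increase the quantity, and it still bounds the structures for which it was used.

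A run of $T$ steps that establishes the bound $\beta$ therefore yields a $\beta$-certificate with $T\cdot2^{O(\sqrt n)}$ gates. By Theorem 16, there is a game with values in $\{0,2,3\}$ on which ODP-IP needs $3^{n-O(\sqrt{n\log n})}$ steps before its guarantee falls below $4/3$.
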